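# Split common fixed point problems with demicontractivity constant greater than one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alakoya, Mewomo and Gibali proved strong convergence to the minimum-norm solution of the split common fixed point problem with multiple output sets for multivalued $k$-demicontractive mappings with $k<1$. Keeping the demiclosedness condition used in their proof, we extend this result to $k\ge 1$. The additional mappings are bounded on bounded sets and maximal one-sided $\Lambda$-Lipschitz, with $(k-1)(\Lambda-1)<2$. They may be multivalued and discontinuous. Our method uses finitely many evaluations per iteration and no resolvents. It must be told which mappings have $k<1$, but it needs no value of $k$, of $\Lambda$ or of an operator norm. The threshold is exact: when $(k-1)(\Lambda-1)=2$, no deterministic or randomized method based on evaluations converges, even weakly, for all such problems in $\ell_2$. This remains true for single-valued Lipschitz mappings with a unique fixed point.

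*2020 Mathematics Subject Classification.* 47J25, 47H04, 65J15, 65K15.

*Key words and phrases.* Split inverse problems, demicontractive mappings, one-sided Lipschitz mappings, weak Minty condition, self-adaptive step sizes.

## 1. Introduction

A *split inverse problem* asks for a solution of one problem whose image under a bounded linear operator solves another. The first example was the split feasibility problem of Censor and Elfving [8]. Censor and Segal [9] replaced its convex sets by fixed point sets, and Reich et al. [20] allowed several output spaces.

We write the resulting *split common fixed point problem with multiple output sets* (SCFPPMOS) with a single finite index set $\mathcal I$. Let $H$ and $H_i$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, and let $T_i:H_i\to 2^{H_i}$. With $F(T):=\{y:y\in Ty\}$, the problem is to find a point of

$$\Omega:=\{x\in H: A_ix\in F(T_i)\ \text{ for all } i\in\mathcal I\}. \tag{1.1}$$

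Constraints in $H$ itself correspond to $A_i=I$. Several mappings on one output space correspond to repeating an operator $A_i$.

The usual hypothesis on a mapping $T$, at a fixed point $q$, is

$$\|v-q\|^2\le\|y-q\|^2+k\|y-v\|^2\qquad\text{for all } y \text{ and all } v\in Ty. \tag{1.2}$$

The nonexpansive mappings of [20] satisfy it with $k=0$. Alakoya, Mewomo and Gibali [2, Theorem 4.3] treated multivalued mappings with $k<1$. Their relaxed inertial method converges strongly to the minimum-norm point of $\Omega$ and does not use the norms $\|A_i\|$, although its step sizes depend on $k$. The later self-adaptive methods in [5, 14] also concern $k<1$. For Lipschitz mappings, split problems with $k=1$, the quasi-pseudocontractive case, have been solved by means of a second evaluation of $T$ (see, e.g., [23]).

Constants $k>1$ have been studied in min-max optimization. For $G=I-T$ and $\rho=(k-1)/2$, inequality (1.2) reads

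$$\langle u,y-q\rangle\ge-\rho\|u\|^2\qquad\text{for all } y \text{ and all } u\in Gy. \tag{1.3}$$

This is the *weak Minty condition* of Diakonikolas, Daskalakis and Jordan [11]. A resolvent with a sufficiently long step is known to compensate for a negative term of this kind [4, 10, 13]. The difficulty is to compute such a resolvent. For methods that evaluate an $L$-Lipschitz operator, the range $\rho L<1/2$ was reached in [18]. The widest range known to us is $\rho L<1$, due to Alacaoglu, Kim and Wright [1]; see also Pethick, Mavrothalassitis and Cevher [19]. The counterexamples in [15, 18] concern particular methods.

This leads to the following question.

*How large can $k$ be if the minimum-norm solution of (1.1) is to be computed from evaluations of the mappings, and can this range be reached without continuity and without knowing the constants?*

We answer it in terms of the one-sided Lipschitz constant $\Lambda\ge1$ of $T$. Throughout, $\Omega$ is nonempty and each $I-T_i$ is demiclosed at zero.

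1. Theorem 4.5 gives strong convergence to the minimum-norm solution when each mapping either has $k<1$, or is bounded on bounded sets and maximal one-sided $\Lambda$-Lipschitz with
$$(k-1)(\Lambda-1)<2. \tag{1.4}$$
It contains [2, Theorem 4.3]. For single-valued $\Lambda$-Lipschitz mappings with $\Lambda>1$, it enlarges the range $k\le1$ to $k<(\Lambda+1)/(\Lambda-1)$.

2. Theorem 6.2 shows that, in $\ell_2$, no method based on evaluations can handle equality in (1.4).

In the notation of (1.3), condition (1.4) says that $\rho\mu<1$, where $G+\mu I$ is monotone and $\mu=\Lambda-1$. For an $L$-Lipschitz operator one can always take $\mu=L$, but $\mu$ can be much smaller, and it can be finite for discontinuous operators. To the best of our knowledge, both results are new even for one mapping.

The price of this generality is an inner loop whose length is finite but not uniformly bounded. For Lipschitz data with known constants, a fixed number of inner steps suffices (Theorem 5.1).

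Section 2 collects definitions and lemmas. The method is stated in Section 3 and analysed in Section 4. Section 5 applies the analysis to nonmonotone split inclusions. Section 6 contains an example and the proof of sharpness, and Section 7 concludes.

## 2. Preliminaries

In this section $E$ is a real Hilbert space and $T:E\to2^E$.

**Definition 2.1.** Let $k\ge0$ and $q\in E$. The mapping $T$ is *$k$-demicontractive at $q$* if (1.2) holds. We do not require $k<1$.

Expanding the square shows that (1.2) is equivalent to (1.3). In [2] it is assumed that $Tq=\{q\}$ and

$$\mathcal H(Ty,Tq)^2\le\|y-q\|^2+k\,d(y,Ty)^2,$$

where $\mathcal H$ is the Pompeiu–Hausdorff distance. This implies (1.2), because $\|v-q\|\le\mathcal H(Ty,\{q\})$ and $d(y,Ty)\le\|y-v\|$ for $v\in Ty$.

**Definition 2.2.** The mapping $T$ is *one-sided $\Lambda$-Lipschitz* if $\Lambda I-T$ is monotone, that is,

$$\langle v-v',y-y'\rangle\le\Lambda\|y-y'\|^2\qquad(v\in Ty,\ v'\in Ty').$$

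It is *maximal one-sided $\Lambda$-Lipschitz* if $\Lambda I-T$ is maximal monotone.

A continuous monotone mapping $E\to E$ is maximal monotone [3, Chapter 20]. Hence maximality is automatic for continuous single-valued $T$. In particular, every $\Lambda$-Lipschitz mapping $E\to E$ is maximal one-sided $\Lambda$-Lipschitz.

**Definition 2.3.** The mapping $I-T$ is *demiclosed at zero* if $y_n\rightharpoonup y$, $u_n\in(I-T)y_n$ and $u_n\to0$ together imply $y\in F(T)$.

**Lemma 2.4** (Minty; see [3, Theorem 21.1]). *If $G+\mu I$ is maximal monotone on $E$ and $t>\mu$, then $G+tI$ is surjective.*

**Lemma 2.5** ([22]). *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. If $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$ for all large $n$, then $a_n\to0$.*

**Lemma 2.6.** *Let $M_k(T)$ be the set of points at which $T$ is $k$-demicontractive. This set is closed and convex. It is contained in $F(T)$ in each of the following cases:*

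(i) *$k<1$ and $T$ has nonempty values;*

(ii) *$k\ge1$, and $T$ is maximal one-sided $\Lambda$-Lipschitz for some $\Lambda\ge1$ satisfying (1.4).*

*Proof.* The inequalities (1.3) are affine in $q$, so $M_k(T)$ is closed and convex. Let $q\in M_k(T)$ and $G=I-T$.

In case (i) we have $\rho<0$, and (1.3) with $y=q$ gives $Gq=\{0\}$.

In case (ii) put $\mu=\Lambda-1$. Since $\rho\mu<1$, there is $t>\mu$ with $\rho t<1$. Lemma 2.4 gives $y$ such that $u:=t(q-y)\in Gy$. By (1.3), $-\|u\|^2/t\ge-\rho\|u\|^2$. Hence $u=0$ and $y=q$, so $q\in F(T)$. ∎

## 3. Main results

We impose the following conditions on the problem.

**Assumption A.**

- (A1) $\Omega\ne\emptyset$. Each $T_i$ has nonempty values and is $k_i$-demicontractive at $A_ip$ for every $p\in\Omega$. Each $I-T_i$ is demiclosed at zero.
- (A2) Put $\mathcal I_1=\{i:k_i<1\}$ and $\mathcal I_2=\{i:k_i\ge1\}$. For $i\in\mathcal I_2$, the mapping $T_i$ sends bounded sets to bounded sets and is maximal one-sided $\Lambda_i$-Lipschitz, where $\Lambda_i\ge1$ and $(k_i-1)(\Lambda_i-1)<2$.

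Demiclosedness is not listed in the statement of [2, Theorem 4.3], but it is invoked in the proof. The control parameters are subject to the next conditions.

**Assumption B.**

- (B1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\epsilon_n\ge0$, $\epsilon_n/\alpha_n\to0$, $\theta>0$ and $0\le\xi_n\le\bar\xi<1$. The weights satisfy $\omega_{n,i}\ge\omega>0$ and $\sum_i\omega_{n,i}=1$.
- (B2) $\phi_{n,i}>0$ and $\alpha_n/\phi_{n,i}\to0$ for every $i$.
- (B3) $\limsup_n\phi_{n,i}<1-k_i$ for $i\in\mathcal I_1$, and $\phi_{n,i}\to0$ for $i\in\mathcal I_2$. Moreover, $\delta_n\in(0,1]$ and $\delta_n\to0$.

For $i\in\mathcal I_2$, the step from a point $a$ towards $T_ia$ may lead away from every solution. We replace it by a step towards an approximate solution of

$$0\in(I-T_i)y+t(y-a).$$

This inclusion is strongly monotone when $t>\mu$, and it yields a useful direction when $\rho t<1$. Neither $\mu$ nor $\rho$ is known. The procedure below therefore increases $t$ in small steps and accepts the first value for which its computation passes two tests.

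The averaging of quadratic functions within a trial is adapted from methods for strongly convex and strongly monotone problems [7, 12, 17]. Here the output must also be justified when the accepted inclusion is not monotone.

**Procedure 3.1.** The input consists of $T$, a point $a$, and numbers $\delta\in(0,1]$ and $\eta>0$. Set $t=2\delta$.

**(P1)** Start a trial. Set $l=1$ and $y_1=a$, choose $v_1\in Ta$, and put

$$h_1=\frac{a-v_1}{2\delta},\qquad c_1=a-h_1,\qquad R_1=\|h_1\|^2,\qquad\pi_1=1.$$

**(P2)** Compute $S_l=\sum_{m=1}^l\pi_m\|y_m-c_l\|^2$.

- If $S_l>2R_l$ or $\|c_l-a\|^2>4R_1$, reject the trial: replace $t$ by $t+\delta$ and go to (P1).
- Otherwise, if $2R_l\le\eta^2$, stop and return $r=a-c_l$.
- Otherwise, go to (P3).

**(P3)** Set $y_{l+1}=c_l$, choose $v_{l+1}\in Ty_{l+1}$, and compute

$$h_{l+1}=\frac{y_{l+1}-v_{l+1}+t(y_{l+1}-a)}{2\delta},\qquad\lambda=\frac{R_l}{2(R_l+\|h_{l+1}\|^2)},$$

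$$c_{l+1}=c_l-\lambda h_{l+1},\qquad R_{l+1}=(1-\lambda)R_l+\lambda^2\|h_{l+1}\|^2.$$

Multiply $\pi_1,\dots,\pi_l$ by $1-\lambda$ and set $\pi_{l+1}=\lambda$. Increase $l$ by one and go to (P2).

**Algorithm 3.2.**

**Step 0.** Choose $x_0,x_1\in H$ and set $n=1$.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put

$$w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

**Step 2.** For $i\in\mathcal I_1$, choose $r_{n,i}\in(I-T_i)(A_iw_n)$. For $i\in\mathcal I_2$, let $r_{n,i}$ be the output of Procedure 3.1 with

$$T=T_i,\qquad a=A_iw_n,\qquad\delta=\delta_n,\qquad\eta=\delta_n\alpha_n.$$

**Step 3.** Put $\gamma_{n,i}=0$ if $r_{n,i}=0$. Otherwise put

$$\gamma_{n,i}=\frac{\phi_{n,i}\|r_{n,i}\|^2}{\|A_i^*r_{n,i}\|^2}\quad(i\in\mathcal I_1),\qquad
\gamma_{n,i}=\frac{\phi_{n,i}\|r_{n,i}\|^2}{\|r_{n,i}\|^2+\|A_i^*r_{n,i}\|^2}\quad(i\in\mathcal I_2). \tag{3.1}$$

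**Step 4.** Compute

$$z_{n,i}=w_n-\gamma_{n,i}A_i^*r_{n,i},\qquad x_{n+1}=\xi_nw_n+(1-\xi_n)\sum_{i\in\mathcal I}\omega_{n,i}z_{n,i}.$$

Increase $n$ by one and go to Step 1.

**Remark 3.3.**

- When $\mathcal I_2=\emptyset$, this is Algorithm 3.2 of [2]. The products $\delta_{n,i}\beta^j_{n,i}$ there are our weights, and the sums $\phi^j_{n,i}+\phi^j_i$ are our step factors. The conditions of [2] imply ours.
- Assumption B can be met without knowing $k_i$, $\Lambda_i$ or $\|A_i\|$. For example, take $\alpha_n=1/(n+1)$, $\epsilon_n=\alpha_n^2$ and $\phi_{n,i}=\delta_n=1/\log(n+2)$.
- All selections from the multivalued mappings are arbitrary.
- The points $y_m$ need not be stored, since $S_l$ is determined by $c_l$ and the weighted averages of $y_m$ and $\|y_m\|^2$.

## 4. Convergence analysis

We begin with the solution set and the inner procedure.

**Lemma 4.1.** *Under Assumption A, the set $\Omega$ is closed and convex.*

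*Proof.* By (A1) and Lemma 2.6, $\Omega\subset\bigcap_iA_i^{-1}(M_{k_i}(T_i))\subset\Omega$, and the middle set is closed and convex. ∎

**Lemma 4.2.** *Let $\mu\ge0$. Suppose that $T$ has nonempty values, is bounded on bounded sets, and is maximal one-sided $(1+\mu)$-Lipschitz. Then Procedure 3.1 stops after finitely many evaluations, with $2\delta\le t<\mu+3\delta$. Moreover, there are $y$ and $u\in(I-T)y$ such that the output $r$ satisfies*

$$\|a-y-r\|\le e,\qquad\|u/t-r\|\le e,\qquad\text{where } e=(10+8\mu)\eta/\delta. \tag{4.1}$$

*Proof.* Put $G=I-T$ and $G_ty=Gy+t(y-a)$. In each trial $2\delta h_m\in G_ty_m$, and

$$\langle g-g',y-y'\rangle\ge(t-\mu)\|y-y'\|^2\qquad(g\in G_ty,\ g'\in G_ty'). \tag{4.2}$$

At stage $l$ the weights are nonnegative and sum to one, and for every $z$,

$$\sum_{m=1}^l\pi_m\big(2\langle h_m,z-y_m\rangle+\|z-y_m\|^2\big)=\|z-c_l\|^2-R_l. \tag{4.3}$$

For $l=1$ this follows by completing the square. The induction step is the identity

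$$(1-\lambda)\big(\|z-c_l\|^2-R_l\big)+\lambda\big(2\langle h_{l+1},z-c_l\rangle+\|z-c_l\|^2\big)=\|z-c_{l+1}\|^2-R_{l+1}.$$

*Every trial ends.* All points evaluated in a trial lie within distance $2\sqrt{R_1}$ of $a$. Hence $\|h_m\|\le C$ for a constant $C$ depending on the trial. The choice of $\lambda$ gives $\lambda^2\|h_{l+1}\|^2\le\lambda R_l/2$, so

$$R_{l+1}\le(1-\lambda/2)R_l.$$

As long as $2R_l>\eta^2$, we have $\lambda\ge\eta^2/(2\eta^2+4C^2)$. Thus the trial ends after finitely many steps.

*A trial with $t\ge\mu+2\delta$ is not rejected.* By Lemma 2.4 there is $y^*$ with $0\in G_ty^*$. Inequality (4.2) gives $\langle h_m,y^*-y_m\rangle\le-\|y^*-y_m\|^2$. Taking $z=y^*$ in (4.3), we obtain

$$\|y^*-c_l\|^2+\sum_{m=1}^l\pi_m\|y_m-y^*\|^2\le R_l.$$

Consequently $S_l\le2R_l$ and $\|y^*-c_l\|^2\le R_l\le R_1$. The case $l=1$ also gives $\|a-y^*\|^2\le R_1$, so $\|c_l-a\|^2\le4R_1$. Neither test rejects the trial. Since $t$ runs through $2\delta,3\delta,\dots$, the procedure stops with $t<\mu+3\delta$.

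*The output is accurate, whether or not $t>\mu$.* Write $c,R,S$ for the final values and put $\bar y=\sum_m\pi_my_m$. Then

$$\|\bar y-c\|^2\le S\le2R\le\eta^2.$$

Let $K=8(\mu+\delta)$. Since $t+K>\mu$, Lemma 2.4 gives $y$ and $u\in Gy$ such that

$$g:=u+t(y-a)=-K(y-c). \tag{4.4}$$

Put $D=\|y-c\|$. By (4.2) and $t\ge\delta$,

$$\langle g,y-y_m\rangle\ge\delta\big(2\langle h_m,y-y_m\rangle+\|y-y_m\|^2\big)-\mu\|y-y_m\|^2.$$

Averaging these inequalities and using (4.3), we find

$$\langle g,y-\bar y\rangle\ge\delta(D^2-R)-2\mu(D^2+S)\ge-2(\mu+\delta)(D^2+\eta^2).$$

On the other hand, (4.4) gives

$$\langle g,y-\bar y\rangle\le-KD^2+KD\eta\le-4(\mu+\delta)(D^2-\eta^2).$$

Together these yield $D^2\le3\eta^2$, so $D\le2\eta$. Finally,

$$a-y-r=c-y,\qquad u/t-r=(1+K/t)(c-y),$$

and $1+K/t\le5+4\mu/\delta\le(5+4\mu)/\delta$. This proves (4.1). ∎

The next lemma records the two properties of Steps 2 and 3 that the outer iteration needs.

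**Lemma 4.3.** *Under Assumptions A and B, Algorithm 3.2 is well defined. For every $p\in\Omega$ and $i\in\mathcal I$, the following statements hold.*

(R1) *There are $c>0$ and $e_n\ge0$ with $e_n/\alpha_n\to0$ such that, for all large $n$,*

$$\|z_{n,i}-p\|^2\le\|w_n-p\|^2-c\,\phi_{n,i}\|r_{n,i}\|^2+e_n\big(1+\|w_n-p\|^2\big).$$

(R2) *If $w_n\rightharpoonup x$ and $r_{n,i}\to0$ along a subsequence, then $A_ix\in F(T_i)$.*

*Proof.* We omit the index $i$ and write $a_n=Aw_n$ and $q=Ap$. We first show that there are $\sigma>0$ and $C\ge0$ such that, for all large $n$,

$$2\langle r_n,a_n-q\rangle\ge\sigma\|r_n\|^2-C\alpha_n\big(1+\|w_n-p\|^2\big). \tag{4.5}$$

For $i\in\mathcal I_1$, inequality (1.3) gives (4.5) for every $n$, with $\sigma=1-k$ and $C=0$. In particular, $r_n\ne0$ implies $A^*r_n\ne0$. Together with Lemma 4.2, this shows that the algorithm is well defined. In this case (R2) follows directly from demiclosedness.

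Let $i\in\mathcal I_2$, and put

$$\rho=(k-1)/2,\qquad\mu=\Lambda-1,\qquad\sigma=(1-\rho\mu)/4>0.$$

Let $t_n,y_n,u_n$ be given by Lemma 4.2. Set $r_n'=u_n/t_n$ and $\zeta_n=(10+8\mu)\alpha_n$. Then

$$\|r_n'-r_n\|\le\zeta_n,\qquad\|a_n-y_n-r_n'\|\le2\zeta_n. \tag{4.6}$$

Since $t_n<\mu+3\delta_n$, we have $\rho t_n\le1-2\sigma$ for large $n$. By (1.3), $\langle r_n',y_n-q\rangle\ge-\rho t_n\|r_n'\|^2$. Therefore

$$\langle r_n',a_n-q\rangle\ge2\sigma\|r_n'\|^2-2\zeta_n\|r_n'\|\ge\sigma\|r_n'\|^2-\zeta_n^2/\sigma.$$

Using $\|r_n\|^2\le2\|r_n'\|^2+2\zeta_n^2$, we deduce

$$2\langle r_n,a_n-q\rangle\ge\sigma\|r_n\|^2-2(\sigma+\sigma^{-1})\zeta_n^2-2\zeta_n\|A\|\,\|w_n-p\|,$$

which implies (4.5).

If $w_n\rightharpoonup x$ and $r_n\to0$ along a subsequence, then (4.6) and the boundedness of $t_n$ give $y_n\rightharpoonup Ax$ and $u_n\to0$ along it. Demiclosedness now gives (R2).

For both types of index, $\gamma_n\|A^*r_n\|^2\le\phi_n\|r_n\|^2$. Expanding the square and applying (4.5), we obtain

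$$\|z_n-p\|^2\le\|w_n-p\|^2-\gamma_n(\sigma-\phi_n)\|r_n\|^2+C\gamma_n\alpha_n\big(1+\|w_n-p\|^2\big). \tag{4.7}$$

By (B3), $\liminf(\sigma-\phi_n)>0$. Also $\gamma_n\ge\phi_n/(1+\|A\|^2)$ whenever $r_n\ne0$. Finally, $C=0$ for $i\in\mathcal I_1$, while $\gamma_n\le\phi_n\to0$ for $i\in\mathcal I_2$. Thus (R1) holds with $e_n=C\gamma_n\alpha_n$. ∎

**Lemma 4.4.** *Let the set $\Omega$ in (1.1) be nonempty, closed and convex, and put $p=P_\Omega(0)$. Suppose that Steps 1 and 4 are performed under (B1) and (B2), with any vectors $r_{n,i}$ and numbers $\gamma_{n,i}$ for which (R1) and (R2) hold. Then $x_n\to p$.*

*Proof.* Put $s_n=\|x_n-p\|^2$. The point $x_{n+1}$ is a convex combination of $w_n$ and the points $z_{n,i}$, and each $z_{n,i}$ has weight at least $(1-\bar\xi)\omega$. Hence there are $c>0$ and $0\le e_n=o(\alpha_n)$ such that, for large $n$,

$$s_{n+1}\le\|w_n-p\|^2-c\sum_i\phi_{n,i}\|r_{n,i}\|^2+e_n\big(1+\|w_n-p\|^2\big). \tag{4.8}$$

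Let $f_n=(1-\alpha_n)\theta_n(x_n-x_{n-1})/\alpha_n$. Then $f_n\to0$ and

$$w_n-p=(1-\alpha_n)(x_n-p)+\alpha_n(f_n-p). \tag{4.9}$$

With $M=\sup_n\|f_n-p\|^2$, convexity gives $\|w_n-p\|^2\le(1-\alpha_n)s_n+\alpha_nM$. Once $e_n\le\alpha_n/2$, inequality (4.8) yields

$$s_{n+1}\le\Big(1-\frac{\alpha_n}{2}\Big)s_n+\frac{\alpha_n}{2}(3M+1).$$

Thus $\{x_n\}$ and $\{w_n\}$ are bounded.

Identity (4.9) also implies

$$\|w_n-p\|^2\le(1-\alpha_n)s_n+2\alpha_n\langle f_n-p,w_n-p\rangle.$$

Substituting this in (4.8), we obtain $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$, where

$$b_n=2\langle p,p-w_n\rangle-c\sum_i\frac{\phi_{n,i}}{\alpha_n}\|r_{n,i}\|^2+o(1).$$

Suppose that $b_n\ge b>0$ along a subsequence. The sum is then bounded along that subsequence, so (B2) gives $r_{n,i}\to0$ for every $i$. Passing to a further subsequence, we may assume $w_n\rightharpoonup x$. By (R2), $x\in\Omega$. The characterization of the metric projection then gives $b\le2\langle p,p-x\rangle\le0$, a contradiction.

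Hence $\limsup b_n\le0$, and Lemma 2.5 gives $s_n\to0$. ∎

**Theorem 4.5.** *Under Assumptions A and B, every iteration of Algorithm 3.2 uses finitely many evaluations of the mappings, and $\{x_n\}$ converges strongly to the unique point of minimum norm in $\Omega$.*

*Proof.* The first assertion follows from Lemma 4.2. Lemmas 4.1 and 4.3 verify the hypotheses of Lemma 4.4, which gives the second. ∎

Single-valued Lipschitz mappings are bounded on bounded sets and maximal in the sense of Definition 2.2. We therefore have the following consequence.

**Corollary 4.6.** *Suppose that (A1) and Assumption B hold, and that each $T_i:H_i\to H_i$ is $\Lambda_i$-Lipschitz, with $\Lambda_i>1$ and*

$$k_i<\frac{\Lambda_i+1}{\Lambda_i-1}.$$

*Then Algorithm 3.2 converges strongly to $P_\Omega(0)$.*

## 5. Applications

### 5.1. Split inclusions without monotonicity or continuity

Consider the system $0\in G_i(A_ix)$, $i\in\mathcal I$, and assume that it has a solution. Suppose that each $G_i$ has nonempty values, is bounded on bounded sets and is demiclosed at zero. Suppose also that $G_i+\mu_iI$ is maximal monotone and that (1.3) holds with constant $\rho_i$ at $A_ip$ for every solution $p$, where $\rho_i,\mu_i\ge0$ and $\rho_i\mu_i<1$.

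Then Theorem 4.5 applies with

$$T_i=I-G_i,\qquad k_i=1+2\rho_i,\qquad\Lambda_i=1+\mu_i.$$

The minimum-norm solution is thus obtained from arbitrary selections of the $G_i$, without knowledge of $\rho_i$ or $\mu_i$.

### 5.2. Split variational inclusions with Lipschitz data

Let $B_i$ be maximal monotone on $H_i$ and let $f_i:H_i\to H_i$ be $L_i$-Lipschitz. We seek the minimum-norm point of

$$\Omega=\{x\in H:0\in(f_i+B_i)(A_ix)\ \text{ for all } i\in\mathcal I\}.$$

Taking for $B_i$ the normal cone of a closed convex set gives split variational inequalities. In [2, Theorems 5.6 and 5.8], the $f_i$ are inverse strongly monotone. We assume instead:

- (C) $\Omega\ne\emptyset$. There are $\rho_i,\mu_i\ge0$ with $\rho_i\mu_i<1$ such that $f_i+\mu_iI$ is monotone and $f_i+B_i$ satisfies (1.3) with constant $\rho_i$ at $A_ip$ for every $p\in\Omega$. Each $f_i+B_i$ is demiclosed at zero.

The last requirement is automatic when $H_i$ is finite-dimensional or $f_i$ is monotone.

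When the constants are known, Procedure 3.1 can be replaced by a fixed number of forward-backward steps. This uses the relative-error idea of Solodov and Svaiter [21], which was applied to weak Minty problems in [19].

Omit the index $i$. Choose $t>\mu$ with $\sigma:=1-\rho t>0$, and put

$$\kappa=\frac{t-\mu}{(L+t)^2},\qquad\vartheta=\sqrt{1-\frac{(t-\mu)^2}{(L+t)^2}}<1.$$

Fix an integer $m\ge1$ such that

$$\frac{2\vartheta^m}{\kappa t(1-\vartheta^m)}\le\frac\sigma3. \tag{5.1}$$

Given $a$, let $g(y)=f(y)+t(y-a)$ and $y_0=a$. Compute

$$y_l=(I+\kappa B)^{-1}\big(y_{l-1}-\kappa g(y_{l-1})\big)\qquad(1\le l\le m),$$

and set

$$r=\frac1t\Big(f(y_m)+\frac{y_{m-1}-y_m}{\kappa}-g(y_{m-1})\Big). \tag{5.2}$$

**Theorem 5.1.** *Assume (C) and (B1). In Algorithm 3.2, compute every $r_{n,i}$ from (5.2) with $a=A_iw_n$, and use the first formula of (3.1) with a constant $\phi_{n,i}=\phi_i\in(0,\sigma_i)$. Then $\{x_n\}$ converges strongly to the unique point of minimum norm in $\Omega$.*

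*Proof.* The operator $f+\mu I+B$ is maximal monotone, being the sum of a maximal monotone operator and an everywhere defined Lipschitz monotone one [6, Lemme 2.4]. Lemma 2.6(ii), applied to $T=I-f-B$, shows as in Lemma 4.1 that $\Omega$ is closed and convex.

The mapping $g$ is $(t-\mu)$-strongly monotone and $(L+t)$-Lipschitz, so $I-\kappa g$ is a $\vartheta$-contraction. The forward-backward mapping is therefore also a $\vartheta$-contraction. Let $y^*$ be its fixed point. By construction, $tr\in(f+B)y_m$ and

$$\kappa t\big(r-(a-y_m)\big)=(I-\kappa g)y_{m-1}-(I-\kappa g)y_m.$$

The right side has norm at most $2\vartheta^m\|a-y^*\|$, while $\|a-y_m\|\ge(1-\vartheta^m)\|a-y^*\|$. Thus (5.1) gives $\|r-(a-y_m)\|\le\frac\sigma3\|a-y_m\|$. Since $\sigma\le1$, it follows that

$$\|r-(a-y_m)\|\le\frac\sigma2\|r\|. \tag{5.3}$$

For $q=Ap$ with $p\in\Omega$, inequalities (1.3) and (5.3) yield

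$$\langle r,a-q\rangle=\langle r,a-y_m\rangle+\langle r,y_m-q\rangle\ge\Big(1-\frac\sigma2-\rho t\Big)\|r\|^2=\frac\sigma2\|r\|^2.$$

This is (4.5) with $C=0$. Hence the step sizes are well defined, and (4.7) gives (R1). Property (R2) follows from (5.3), the inclusion $tr\in(f+B)y_m$ and demiclosedness. Condition (B2) holds because the $\phi_i$ are constant. Lemma 4.4 completes the proof. ∎

With $B_i=0$ and $f_i=I-T_i$, Theorem 5.1 covers the whole range of Corollary 4.6 with a fixed number of evaluations per iteration, provided the constants are known.

## 6. Examples and sharpness

The examples in this section are analytical. The first lies in the new range of Theorem 4.5.

**Example 6.1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\operatorname{Sgn}z=\{z/|z|\}$ for $z\ne0$, and let $\operatorname{Sgn}0$ be the closed unit disc. Put

$$Tz=(2-2\mathrm i)z-\operatorname{Sgn}z.$$

This mapping is bounded on bounded sets and has no continuous selection. The operator $2I-T$ is the sum of a skew linear operator and the subdifferential of $|\cdot|$. Hence $T$ is maximal one-sided $2$-Lipschitz. Its graph is closed, so $I-T$ is demiclosed at zero.

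For $z\ne0$, the only element of $(I-T)z$ is $u=(-1+|z|^{-1}+2\mathrm i)z$. Thus $F(T)=\{0\}$ and

$$\langle u,z\rangle=|z|-|z|^2\ge-\tfrac14|u|^2.$$

Assumption A therefore holds with all $A_i=I$, all $T_i=T$, $k=3/2$ and $\Lambda=2$. No $k\le1$ is possible, since $\langle u,z\rangle<0$ for $|z|>1$.

Procedure 3.1 cannot be omitted here. Suppose we use the direct residual as in [2], with $\theta_n=0$, $\xi_n=1/2$ and a constant step factor $\phi>0$. Then $|x_{n+1}|\ge(1+\phi/4)(1-\alpha_n)|x_n|$ whenever $|w_n|\ge2$. Hence $|x_n|\to\infty$ for all sufficiently large $|x_1|$.

We now show that (1.4) cannot be relaxed by changing the algorithm. An *evaluation method* on $\ell_2$ generates queries $y_n$ and outputs $x_n$ by measurable rules

$$y_n=\Phi_n(\varpi,Ty_1,\dots,Ty_{n-1}),\qquad x_n=\Psi_n(\varpi,Ty_1,\dots,Ty_n),$$

where $\varpi$ is a random seed. The rules may depend on $k$ and $\Lambda$. There is no restriction on memory or on the location of the queries. An algorithm with several evaluations per iteration fits this model by repeating its latest iterate as the output.

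The proof below uses the resisting-oracle technique of Nemirovsky and Yudin [16].

**Theorem 6.2.** *Let $\Lambda>1$ and $k\ge(\Lambda+1)/(\Lambda-1)$. For every evaluation method there is a mapping $T:\ell_2\to\ell_2$ such that:*

(i) *$I-T$ is $(\Lambda-1)$-Lipschitz, so that $T$ is $\Lambda$-Lipschitz;*

(ii) *$T$ has exactly one fixed point $p$, and is $k$-demicontractive at $p$;*

(iii) *$I-T$ is demiclosed at zero;*

(iv) *with positive probability, the outputs fail to converge weakly to $p$.*

*Proof.* Let $\mu=\Lambda-1$, and let $\mathbf e_0,\mathbf e_1,\dots$ be an orthonormal basis.

*Step 1: a family of mappings.* Let $\psi:\ell_2\to[0,\infty)$ be $1$-Lipschitz, with all its zeros in $\mathbf e_0^\perp$. Define

$$Tx=x-\mu\varphi(x)\mathbf e_0,\qquad\varphi(x)=\max\{-\langle x,\mathbf e_0\rangle,\psi(x)\}. \tag{6.1}$$

Then (i) holds and $F(T)=\psi^{-1}(0)$. For $q\in\mathbf e_0^\perp$,

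$$\langle x-Tx,x-q\rangle=\mu\varphi(x)\langle x,\mathbf e_0\rangle\ge-\mu\varphi(x)^2=-\mu^{-1}\|x-Tx\|^2.$$

Since $k\ge1+2/\mu$, the mapping $T$ is $k$-demicontractive at each of its fixed points.

A *configuration* $C$ assigns to each integer $s\ge0$ a *chain* of integers $2\le j_{s,1}<j_{s,2}<\cdots$, of length $L_s\in\{0,1,\dots,\infty\}$. We call $C$ *finite* if $\sum_sL_s<\infty$, and *admissible* if exactly one chain is infinite. An *extension* of $C$ is obtained by appending entries to its chains.

Put $d_m=4^{-m}$. For $1\le m\le L_s$ let

$$p_{s,m}=s\mathbf e_1+3\sum_{l=1}^md_l\mathbf e_{j_{s,l}},\qquad
\chi_{s,m}(x)=\min\big\{d_m,(\|x-p_{s,m}\|-d_m)_+\big\}.$$

For $m>L_s$ let $\chi_{s,m}\equiv d_m$. Set

$$\psi_s=\sup_{m\ge1}\chi_{s,m},\qquad\psi=\inf_{s\ge0}\psi_s.$$

These functions are $1$-Lipschitz, with values in $[0,1/4]$. Considering $\chi_{s,1}$, we see that

$$\psi_s(x)<1/4\quad\Longrightarrow\quad|\langle x,\mathbf e_1\rangle-s|<1/2. \tag{6.2}$$

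In particular, the infimum defining $\psi(x)$ is attained.

If chain $s$ is finite, then $\psi_s\ge d_{L_s+1}>0$. If it is infinite, then $p_s=\lim_mp_{s,m}$ exists in $\mathbf e_0^\perp$ and $\|p_s-p_{s,m}\|\le d_m$. In that case $p_s$ is the only zero of $\psi_s$. We may therefore define $T_C$ by (6.1). It has no fixed point when $C$ is finite, and exactly one when $C$ is admissible.

To verify (iii), suppose that $z_n\rightharpoonup z$ and $z_n-T_Cz_n\to0$. Then $\{z_n\}$ is bounded and $\psi(z_n)\to0$. By (6.2), there is a fixed $s$ such that $\psi_s(z_n)\to0$ along a subsequence. Chain $s$ must be infinite. Weak lower semicontinuity of the norm gives $\|z-p_{s,m}\|\le d_m$ for every $m$, so $z=p_s$.

Thus (i)–(iii) hold for every admissible configuration. Suppose, for a contradiction, that for each of them the outputs converge weakly to the fixed point almost surely.

*Step 2: extensions can be hidden.* Let $C$ be finite, $n\ge1$ and $\varepsilon>0$. We claim that there is $J(C,n,\varepsilon)$ with the following property. For every extension $C'$ whose new entries are all at least $J(C,n,\varepsilon)$, the first $n$ queries, answers and outputs for $T_C$ and $T_{C'}$ coincide with probability at least $1-\varepsilon$. Both runs use the same seed.

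Put $L=\max_sL_s$. Suppose that all new entries are at least $J$ and that

$$\sup_{j\ge J}|\langle x,\mathbf e_j\rangle|\le d_{L+1}. \tag{6.3}$$

Consider a new point $p_{s,m}$, so that $m>L_s$. Its coordinate at the first new entry of chain $s$ equals $3d_{L_s+1}$. Hence

$$\|x-p_{s,m}\|\ge2d_{L_s+1}\ge2d_m,$$

and $\chi_{s,m}(x)$ still equals $d_m$. Therefore $T_{C'}x=T_Cx$.

Every $x\in\ell_2$ satisfies (6.3) for large $J$. So the probability that the first $n$ queries for $T_C$ all satisfy (6.3) tends to one as $J\to\infty$. On this event the two runs coincide, by induction on the queries. This proves the claim.

*Step 3: a finite extension produces a large output.* Let $C$ be finite, and let $s,J\ge1$. We claim that there are a time $n$ and a finite extension $C'$, obtained by appending entries at least $J$ to chain $s$ only, for which

$$\mathbb P(\|x_n\|>s-1)>3/4. \tag{6.4}$$

Put $C_0=C$. Obtain $C_m$ from $C_{m-1}$ by appending to chain $s$ one entry that exceeds its previous entries, $J$ and $J(C_{m-1},m,2^{-m})$. The union $C_\infty$ is admissible, with fixed point $p_s$.

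The mapping $T_{C_{m-1}}$ has no fixed point. By Step 2, the probability that $p_s$ is among the first $m$ queries for $T_{C_\infty}$ is therefore at most $2^{-m}$. These events increase with $m$, so almost surely $p_s$ is never queried.

By hypothesis, the outputs for $T_{C_\infty}$ converge weakly to $p_s$ almost surely, and $\langle p_s,\mathbf e_1\rangle=s$. Hence (6.4) holds for $C_\infty$ and some $n$.

Truncating chain $s$ to length $L$ replaces $\psi_s$ by $\max\{\psi_s,d_{L+1}\}$. Thus, for each $x\ne p_s$, we have $T_{C_m}x=T_{C_\infty}x$ for all large $m$. It follows that, almost surely, the first $n$ steps for $C_m$ and $C_\infty$ coincide for all large $m$. So (6.4) holds for some $C'=C_m$.

*Step 4: the contradiction.* Start with the empty configuration $D_0$ and $J_0=2$. At stage $s\ge1$, append to chain $0$ of $D_{s-1}$ one entry that is at least $J_{s-1}$. Then apply Step 3 with this $s$ and $J=J_{s-1}$, obtaining a finite configuration $D_s$ and a time $n_s$. Put

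$$J_s=\max\{J_{s-1},J(D_s,n_s,1/4)\}.$$

In the union $D$ of these configurations, chain $0$ is infinite and all other chains are finite. Hence $D$ is admissible. All entries added after stage $s$ are at least $J_s$. By Step 2 and (6.4), the outputs for $T_D$ satisfy

$$\mathbb P(\|x_{n_s}\|>s-1)>1/2\qquad\text{for every }s\ge1.$$

They are therefore unbounded with probability at least $1/2$. This contradicts almost sure weak convergence. ∎

**Remark 6.3.** In (6.1), the operator $I-T$ is $L$-Lipschitz with $L=\mu$, and it satisfies (1.3) with $\rho=1/L$. Thus Theorem 6.2 also rules out, in $\ell_2$, a generally convergent evaluation method at the endpoint $\rho L=1$ of the range in [1, 19].

**Remark 6.4.** Theorem 6.2 is an infinite-dimensional statement. In $\mathbb R^{d+1}$, formula (6.1) gives an exponential lower bound instead. Take $\psi(x)=\min\{\varepsilon,\|x-p\|\}$, where $0<\varepsilon<1$ and $p$ lies in the unit ball of $\mathbf e_0^\perp$. A deterministic method that always finds $x$ with $\|x-Tx\|<\mu\varepsilon$ within $n$ evaluations must have $n+1\ge\varepsilon^{-d}$.

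To see this, run the method with $\psi\equiv\varepsilon$. If $n+1<\varepsilon^{-d}$, a comparison of volumes gives a point $p$ in that ball at distance at least $\varepsilon$ from all queries and from the output. For this $p$ the answers are unchanged, and the residual at the output is at least $\mu\varepsilon$.

## 7. Conclusion

Under demiclosedness, strong convergence to the minimum-norm solution of a consistent SCFPPMOS extends from $k<1$ to maximal one-sided $\Lambda$-Lipschitz mappings that are bounded on bounded sets and satisfy $(k-1)(\Lambda-1)<2$. The method requires neither continuity nor the values of the constants. In $\ell_2$, no deterministic or randomized evaluation method reaches equality in this condition, even for one Lipschitz mapping with a unique fixed point.
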